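# Lower Bounds for Serial and Assembly Inventory Models with Market Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Geunes, Romeijn and Shmoys convert an LP-based $\alpha$-approximation for an inventory model into a $1/(1-e^{-1/\alpha})$-approximation for its variant with market selection. For the assembly problem this gives 2.542. We bound how far this guarantee can be lowered under their general holding cost structure. Already on serial systems with unit ordering costs, the LP has integrality gap arbitrarily close to 2. On such systems the Unique Games Theorem also implies NP-hardness of approximation within any factor below $8\ln 2/(8\ln 2-e)=1.9615\ldots$. We give a 2-approximation for serial systems, so there the gap is exactly 2 and the hardness bound is within 2% of the truth. We also consider single item lot-sizing with market selection and soft capacities. Its gap is exactly 2 when the batch size is constant, and the same hardness holds when batch sizes and costs vary over time.

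## 1 Introduction

A supplier who may decline entire markets must weigh the revenue of each market against a production cost that depends on all the others. Levi, Geunes, Romeijn and Shmoys [10, 5] modeled this trade-off and gave one rounding scheme for many inventory problems. It solves a linear program, keeps the markets whose fractional acceptance reaches a random threshold, and passes their demands to an algorithm for the traditional problem. The guarantee is $e/(e-1)\approx1.582$ for single item lot-sizing. It is 2.542 for the assembly problem and for lot-sizing with soft capacities.

As we explain below, results on geometric stabbing show that the first guarantee is optimal. They do not tell us whether the richer models are harder. We show that additional production stages do make market selection harder, even when they are arranged in series, and we determine the exact strength of the LP in that case.

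**The models.** The *assembly problem with market selection* has $T$ periods and $N$ items. Item 1 is the end-product, and each item $i>1$ is assembled into an item $\sigma(i)<i$. Ordering item $i$ costs $K_i\ge0$. Market $j$ has revenue $r_j\ge 0$ and demands $d^j_1,\dots,d^j_T$. We use the general holding costs of [10, 11]: providing a unit of item $i$ for period $t$ from period $s\le t$ costs $h^i_{st}\ge0$, which is non-increasing in $s$. Put $H^{ij}_{st}=d^j_th^i_{st}$.

As in [11], a production plan consists of nested sets of order periods, $O_i\subseteq O_{\sigma(i)}$. If market $j$ is selected and $d^j_t>0$, then every $O_i$ must contain a period $s\le t$, and we pay $H^{ij}_{st}$ for the latest one. We minimize the sum of ordering costs, holding costs and lost revenues. The *serial problem* is the case $\sigma(i)=i-1$.

In *lot-sizing with soft capacities* there is one item. Any number of batches may be ordered in period $s$, each of size $U_s$ and cost $K_s$. A demand may be split among batches.

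**Related literature.** Without market selection, the classical serial problem is solvable by dynamic programming [18], and the assembly problem has an LP-based 2-approximation [11]. Van den Heuvel et al. [17] proved that market selection is NP-hard for a single item.

The single item problem contains the problem of stabbing horizontal segments by horizontal and vertical lines: horizontal lines are rejected markets and vertical lines are orders. Kovaleva and Spieksma [8] showed that the stabbing LP has gap $e/(e-1)$. Elbassioni, Gajjala and Ray [4] proved matching NP-hardness, using the framework of Kumar et al. [9] and the Unique Games Theorem [14]. We know of no earlier lower bound above $e/(e-1)$ for the assembly problem with market selection. We also know of no earlier guarantee below 2.542 for its serial case or for the soft-capacitated model.

**Our techniques and results.** We prove the following for the models with market selection.

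- The serial problem has integrality gap exactly 2 and a deterministic 2-approximation (Theorems 1 and 2).
- The serial problem is NP-hard to approximate within any factor below $\alpha^*:=8\ln2/(8\ln2-e)>1.961$ (Theorem 4).
- Soft-capacitated lot-sizing has the same hardness when $K_s$ and $U_s$ vary with $s$ (Theorem 5). With constant batch size it has a 2-approximation, which matches its integrality gap (Theorem 6).

The starting point is an observation of de Bruijn and Erdős [2]: nested point sets cannot all be evenly spaced, and the unavoidable loss is a factor $1/\ln2$. We force this loss at every selection threshold simultaneously. At $\alpha=1/\ln 2$, the expression $1/(1-e^{-1/\alpha})$ equals 2. The matching algorithm builds one binary subdivision of the horizon that serves all items and all thresholds. For hardness, we replace the fractional solution by a random power-of-two policy, which accounts for the difference between 2 and $\alpha^*$.

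The serial lower bounds apply to the assembly problem, whose gap therefore lies between 2 and 2.542. We do not close that interval. The bounds use general holding costs, and the number of items grows as the stated constants are approached. Theorems 3–5 rely on the recent preprint [14], and without it they hold under the Unique Games Conjecture. The other results do not depend on it.

Section 2 presents the gap example and the rounding algorithm. Section 3 turns the example into a hardness result, and Section 4 treats soft capacities.

## 2 The Serial Problem - A Tight Example

**The LP.** The facility location type relaxation of the serial problem is the following. The pair $(j,t)$ ranges over the positive demands.

$$
\begin{aligned}
\text{minimize}\quad&\sum_j r_jz_j+\sum_{i,s}K_iy^i_s+\sum_{i,j,t}\sum_{s\le t}H^{ij}_{st}x^{ij}_{st}&&\text{(P)}\\
\text{subject to}\quad&\sum_{s\le t}x^{ij}_{st}+z_j=1&&\text{for all } i,j,t,\\
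&x^{ij}_{st}\le y^k_s&&\text{for all } k\le i,\ j,\ s\le t,\\
&x,y,z\ge0.
\end{aligned}
$$

Here $z_j$ rejects market $j$, $y^i_s$ orders item $i$ in period $s$, and $x^{ij}_{st}$ assigns a demand to that order. For a set $I$ we write $y^i(I)=\sum_{s\in I}y^i_s$.

**Window instances.** Our examples are easiest to describe in a simplified form. Time is a sequence of *slots*. A *request* is a pair $\rho=(i,W)$ of an item and a nonempty interval of slots. A *chain* is a sequence $O_1\supseteq\dots\supseteq O_N$ of sets of slots. It costs $\sum_i|O_i|$, and it *meets* $(i,W)$ if $O_i\cap W\neq\emptyset$. Let $c(A)$ be the least cost of a chain that meets all requests in $A$.

In a *window instance*, market $j$ has a revenue $r_j$ and a set $\mathcal R_j$ of requests. Different markets may share requests. The optimum is

$$\mathrm{OPT}_w=\min_S\Big\{c\Big(\bigcup_{j\in S}\mathcal R_j\Big)+\sum_{j\notin S}r_j\Big\}.$$

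**Lemma 1.** *A window instance can be converted in polynomial time into a serial instance with all $K_i=1$ whose optimum lies in $[\mathrm{OPT}_w,\mathrm{OPT}_w+N]$. Moreover, suppose that vectors $y^1\ge\dots\ge y^N\ge0$ on the slots and numbers $z_j\in[0,1]$ satisfy $y^i(W)+z_j\ge1$ for all $(i,W)\in\mathcal R_j$. Then (P) has value at most $N+\sum_{i,s}y^i_s+\sum_jr_jz_j$.*

*Proof.* Start with one initial period. Then replace each slot by a run of periods: a leading period, followed by one period $t_\rho$ for each request $\rho$ whose window ends in that slot. Market $j$ demands one unit in $t_\rho$ for each $\rho\in\mathcal R_j$. For $\rho=(i,W)$, set $h^i_{s,t_\rho}=B:=\sum_jr_j$ if $s$ precedes all runs of $W$. All other holding costs are zero. These costs are non-increasing in $s$.

Given a chain, place its orders in the leading periods and order every item in the initial period. The requests that the chain meets incur no holding cost, so the optimum is at most $\mathrm{OPT}_w+N$. The fractional claim follows in the same way. For $(i,W)\in\mathcal R_j$, assign the amount $1-z_j$ of item $i$ to the leading periods of $W$, and assign the other items to the initial period.

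Conversely, a solution that pays a positive holding cost pays at least $B\ge\mathrm{OPT}_w$. For any other solution, discard the initial period and map each order to its slot. If $B>0$, this gives a chain that meets all requests of the selected markets and costs no more than the plan. If $B=0$, there is nothing to prove. ∎

**The example.** Fix integers $1\le\ell_0<Q$. Let $N$ be a large power of 2 and put $\Lambda=N\log_2N$. There are $N$ items, $N$ slots, and one market for each $\ell=\ell_0,\dots,Q$. Its requests and revenue are

$$\mathcal R_\ell=\{(i,W):|W|=\ell i\},\qquad r_\ell=\frac{\Lambda}{\ell}-\frac{\Lambda}{\ell+1}\quad(\ell<Q),\qquad r_Q=\frac\Lambda Q .$$

Thus market $\ell$ asks for an order of item $i$ in every $\ell i$ consecutive slots. The revenues are chosen so that all thresholds are about equally expensive, in the spirit of [8]. Below, $o(1)$ refers to $N\to\infty$ with $Q$ fixed.

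**Analysis.** The next lemma is an averaged form of the de Bruijn–Erdős bound. Its proof is the usual entropy argument for binary splitting.

**Lemma 2.** *For every $\ell$, we have $c(\mathcal R_\ell)\ge\frac{N+1}{\ell}\log_2\frac{N+1}{\ell}-N=(1-o(1))\Lambda/\ell$.*

*Proof.* Take a chain that meets $\mathcal R_\ell$ and put $O_{N+1}=\emptyset$. The *gaps* of a set $O$ of slots are the differences between consecutive elements of $O\cup\{0,N+1\}$. They sum to $N+1$. For $i\le N$, every gap of $O_i$ is at most $\ell i$, since a longer gap would contain a missed window. The same bound is trivial for $i=N+1$.

Let $\Phi(O)=\sum g\log_2g$, summed over the gaps $g$ of $O$. Adding a slot splits a gap $g$ into $g'$ and $g''$. By convexity, $g'\log_2g'+g''\log_2g''\ge g\log_2(g/2)$, so $\Phi$ drops by at most $g$. Adding the slots of $O_i\setminus O_{i+1}$ one at a time gives

$$\Phi(O_{i+1})-\Phi(O_i)\le\ell(i+1)\big(|O_i|-|O_{i+1}|\big).$$

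We have $\Phi(\emptyset)=(N+1)\log_2(N+1)$ and $\Phi(O_1)\le(N+1)\log_2\ell$. Summing over $i=1,\dots,N$ yields

$$(N+1)\log_2\frac{N+1}{\ell}\le\ell\Big(|O_1|+\sum_{i=1}^N|O_i|\Big).$$

The lemma follows because $|O_1|\le N$. ∎

Rejecting every market costs $\Lambda/\ell_0$. If instead $\ell$ is the smallest selected market, we lose revenue at least $\Lambda/\ell_0-\Lambda/\ell$ and pay at least $c(\mathcal R_\ell)$. Hence the example satisfies

$$\mathrm{OPT}_w\ge(1-o(1))\,\Lambda/\ell_0.\tag{1}$$

**Theorem 1.** *For every $\varepsilon>0$ there is a serial instance with market selection, unit ordering costs and general holding costs whose optimum is at least $2-\varepsilon$ times the value of (P).*

*Proof.* Take $Q=2\ell_0$. Set $y^i_s=1/(Qi)$ and $z_\ell=1-\ell/Q$. A request $(i,W)\in\mathcal R_\ell$ has $y^i(W)=\ell/Q$, so Lemma 1 applies. We have

$$N+\sum_{i,s}y^i_s=\frac\Lambda Q\big(\ln2+o(1)\big),\qquad \sum_\ell r_\ell z_\ell=\frac\Lambda Q\Big(1-\sum_{\ell=\ell_0+1}^{2\ell_0}\frac1\ell\Big).$$

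The last sum tends to $\ln2$ as $\ell_0\to\infty$. So for large $\ell_0$, and then large $N$, the fractional cost divided by $\Lambda/Q$ is arbitrarily close to 1. By (1) and Lemma 1, the optimum is at least $(2-o(1))\Lambda/Q$. ∎

### 2.1 A Matching Rounding Algorithm

Consider any serial instance, and let $(z,x,y)$ be an optimal solution of (P). After lowering each $y^k_s$ to the largest assignment variable that it bounds, we may assume that $y^1\ge\dots\ge y^N$. Put $w_j=1-z_j$.

For an interval $I$ of periods, let $k(I)$ be the number of items $i$ with $y^i(I)>\frac12$. Then $y^i(I)>\frac12$ exactly when $i\le k(I)$. The *pivot* of a nonempty interval $I=[a,b]$ is the smallest $s\in I$ with $k([a,s])\ge k([s+1,b])$. It exists because $s=b$ qualifies. Write $I^-=[a,s-1]$ and $I^+=[s+1,b]$. Then

$$k(I^-\cup\{s\})\ge k(I^+)\qquad\text{and}\qquad k(I^+\cup\{s\})\ge k(I^-).\tag{2}$$

The second inequality is trivial if $s=a$, and otherwise follows from the minimality of $s$.

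Starting from $[1,T]$, split each interval at its pivot and recurse on $I^-$ and $I^+$. Every period $s$ becomes the pivot of exactly one interval, which we call $I_s$. Now draw $\theta$ uniformly from $(\frac12,1]$. As in [10], select the markets with $w_j\ge\theta$. Order item $i$ in the periods

$$O_i=\{s: y^i(I_s)\ge\theta\}.$$

**Lemma 3.** *The sets $O_i$ are nested, and $O_i$ intersects every interval $W$ with $y^i(W)\ge\theta$.*

*Proof.* Nestedness follows from $y^i\ge y^{i+1}$. Let $I_s$ be the smallest interval of the recursion that contains $W$. Then $s\in W$, since otherwise $W$ would lie in $I_s^-$ or $I_s^+$. Also $y^i(I_s)\ge y^i(W)\ge\theta$. ∎

**Lemma 4.** *For each item $i$, we have $\mathbb E|O_i|\le2\sum_sy^i_s$.*

*Proof.* Let $\varphi(I)=\max\{y^i(I)-\frac12,0\}$. Then $\Pr[s\in O_i]=2\min\{\varphi(I_s),\frac12\}$. We claim that for $I=I_s$,

$$\min\{\varphi(I),\tfrac12\}\le\varphi(I)-\varphi(I^-)-\varphi(I^+).\tag{3}$$

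This is clear if $\varphi(I^-)=\varphi(I^+)=0$. Otherwise, by the symmetry of (2), we may assume that $\varphi(I^-)>0$. Then $\varphi(I)-\varphi(I^-)=y^i(I^+\cup\{s\})$. This quantity exceeds $\frac12$ by (2), and it is at least $y^i(I^+)$. It is therefore at least $\varphi(I^+)+\frac12$, which proves (3).

When we sum (3) over all $s$, the right-hand side telescopes to $\varphi([1,T])\le\sum_sy^i_s$. ∎

**Lemma 5.** *The plan serves all selected markets. Its expected lost revenue and expected holding cost are at most twice the corresponding terms of (P).*

*Proof.* Market $j$ is rejected with probability $\Pr[\theta>1-z_j]\le2z_j$.

Fix $i,j,t$ with $d^j_t>0$. For $u\in(0,w_j]$, let $s(u)$ be the latest period with $\sum_{s=s(u)}^tx^{ij}_{st}\ge u$. The values of $u$ with $s(u)=s$ form an interval of length $x^{ij}_{st}$. If $j$ is selected, then $\theta\le w_j$ and $y^i([s(\theta),t])\ge\theta$. By Lemma 3, item $i$ is ordered in $[s(\theta),t]$, so the demand is served at cost at most $H^{ij}_{s(\theta),t}$. Since $\theta$ has density 2, the expected cost is at most

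$$2\int_0^{w_j}H^{ij}_{s(u),t}\,du=2\sum_{s\le t}H^{ij}_{st}x^{ij}_{st}.\qquad∎$$

Every outcome of the algorithm is obtained at $\theta=1$ or at one of the numbers $w_j$ and $y^i(I_s)$ that lie in $(\frac12,1]$. We can try them all and keep the cheapest solution. Together with Theorem 1, this proves the following.

**Theorem 2.** *The serial problem with market selection has a deterministic polynomial-time algorithm whose cost is at most twice the value of (P). With general holding costs, the supremum of its integrality gaps is exactly 2.*

## 3 General Hardness Framework

We now convert window instances into hardness results. Suppose that a random chain meets each single request of market $\ell$ with probability at least $p_\ell$. It may never meet all of them together. We construct instances in which a hidden solution nevertheless collects about a $p_\ell$ fraction of the revenue. The passage from a gap example to hardness follows [9, 4], and the use of subcubes is due to Bansal and Khot [1].

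**Two known results.** A *unique game* is a bipartite multigraph on $\mathcal U\cup\mathcal V$ with a permutation $\pi$ of $[n]=\{1,\dots,n\}$ on each edge. A labeling $\lambda:\mathcal U\cup\mathcal V\to[n]$ satisfies the edge $(u,v,\pi)$ if $\lambda(v)=\pi(\lambda(u))$. We use the Unique Games Theorem [14, Theorem 1.1] in the equivalent form of Khot and Regev [7, Section 3].

**Fact 1.** *For every $\xi>0$ there is an $n$ such that it is NP-hard to distinguish the following two cases, for games in which all vertices of $\mathcal U$ have the same degree. (Yes) Some labeling satisfies all edges at $u$ for at least a $1-\xi$ fraction of the vertices $u\in\mathcal U$. (No) Every labeling satisfies at most a $\xi$ fraction of the edges.*

Let $\Omega$ be a finite set with the uniform measure, and let $f=\sum_{S\subseteq[n]}f_S$ be the orthogonal (Efron–Stein) decomposition of $f:\Omega^n\to[0,1]$. The low-degree influence of coordinate $k$ is

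$$\mathrm{Inf}^{\le\kappa}_k(f)=\sum_{S\ni k,\ |S|\le\kappa}\|f_S\|_2^2.$$

It is convex in $f$ and at most 1, and its sum over $k$ is at most $\kappa$. The following is a special case of a theorem of Dinur, Mossel and Regev [3, Theorem 3.1].

**Fact 2.** *Let $M$ be a symmetric, irreducible and aperiodic Markov matrix on $\Omega$, and let $\eta>0$. There are $\delta>0$ and $\kappa$, independent of $n$, with the following property. If $f,g:\Omega^n\to[0,1]$ have means at least $\eta$, and $\min\{\mathrm{Inf}_k^{\le\kappa}(f),\mathrm{Inf}_k^{\le\kappa}(g)\}<\delta$ for all $k$, then $\langle f,M^{\otimes n}g\rangle>0$.*

For $b\in[q]^n$ and $J\subseteq[n]$, let $\mathrm{cube}(b,J)$ be the set of words that agree with $b$ outside $J$. We need a version of the "It Ain't Over Till It's Over" theorem [13], which we derive from Fact 2.

**Lemma 6.** *For all $q\ge2$ and $\eta>0$ there are $\delta>0$ and $\kappa$, independent of $n$, with the following property. Let $f:[q]^n\to[0,1]$ have $\mathbb Ef\ge\eta$ and $\mathrm{Inf}_k^{\le\kappa}(f)<\delta$ for all $k$. Let $b$ be uniform, and let $J$ contain each coordinate independently with probability $1/q$. Then $f$ vanishes on all of $\mathrm{cube}(b,J)$ with probability less than $\eta$.*

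*Proof.* Let $\Omega=[q]\times[q]$. Call two distinct elements adjacent if their first entries agree, or if both second entries equal 1. This graph is connected. Let $M$ move to each neighbor with probability $1/(2q^2)$ and otherwise stay put. Take $\delta$ and $\kappa$ from Fact 2.

A point of $\Omega^n$ encodes a word $b$, formed by its first entries, and a set $J$, formed by the coordinates whose second entry is 1. Regard $f$ as a function on $\Omega^n$ that reads only $b$. This preserves its mean and influences. Let $g$ indicate that $f$ vanishes on $\mathrm{cube}(b,J)$. A step of $M^{\otimes n}$ does not change $b$ outside $J$, so $\langle f,M^{\otimes n}g\rangle=0$. By Fact 2, $\mathbb Eg<\eta$. ∎

**Theorem 3.** *Fix a window instance with $N$ items and optimum $\Gamma$, whose markets $\ell\in\mathcal L$ have disjoint request sets $\mathcal R_\ell$ and rational revenues $r_\ell$. Suppose that a random chain has expected cost at most $C$ and meets each request of $\mathcal R_\ell$ with probability at least $p_\ell\in[0,1]$. Put*

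$$\Delta=C+\sum_\ell r_\ell(1-p_\ell),$$

*and let $0<\varepsilon<(\Gamma-\Delta)/2$. Given a window instance with $N$ items and an integer $D\ge N/\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}_w\le D(\Delta+\varepsilon)$ from $\mathrm{OPT}_w\ge D(\Gamma-\varepsilon)$.*

*Proof.* Let $\mathcal R=\bigcup_\ell\mathcal R_\ell$. Choose $q\ge 2$ and $0<\eta<1/|\mathcal R|$ so that

$$\frac{2c(\mathcal R)+\sum_\ell r_\ell}{q}\le\varepsilon,\qquad(1-\eta)(1-\eta|\mathcal R|)\,\Gamma\ge\Gamma-\varepsilon.$$

Take $\delta$ and $\kappa$ from Lemma 6. We reduce from Fact 1 with $\xi=\min\{1/q,\ \eta\delta^2/(4\kappa|\mathcal L|)\}$.

*Scores.* Let $m_\ell=\lfloor qp_\ell\rfloor$. For a score vector $a\in[q]^{\mathcal R}$, put $A(a)=\bigcup_\ell\{\rho\in\mathcal R_\ell:a_\rho\le m_\ell\}$. We claim that there is a distribution $\mu$ on score vectors under which each $a_\rho$ is uniform and $\mathbb E\,c(A(a))\le C$.

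To see this, draw the random chain. Randomly mark some of the requests that it meets, so that each $\rho\in\mathcal R_\ell$ is marked with overall probability exactly $m_\ell/q$. Give $\rho$ a uniform score in $\{1,\dots,m_\ell\}$ if it is marked, and in $\{m_\ell+1,\dots,q\}$ otherwise. The chain meets all of $A(a)$, which proves the claim. The distributions with uniform marginals form a rational polytope, on which $\mathbb E\,c(A(a))$ is linear. So we may take $\mu$ rational.

*Construction.* A *test* consists of three independent parts:

- a uniform vertex $u\in\mathcal U$;
- independent samples $a^1,\dots,a^n$ from $\mu$;
- a random set $J$ as in Lemma 6.

For each request $\rho$, the word $\mathbf a_\rho=(a^1_\rho,\dots,a^n_\rho)$ is uniform in $[q]^n$. Since $\mu$, $q$ and $n$ are fixed, we can list $D=O(|\mathcal U|)$ tests, with repetitions, so that a uniform entry has exactly this distribution. Repeating the list ensures $D\ge N/\varepsilon$.

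Each listed test receives its own *block*, which is a copy of the slots and of $\mathcal R$. The blocks are placed one after another, so $c$ is additive over blocks.

There is a market $(v,\ell,b)$ for all $v\in\mathcal V$, $\ell\in\mathcal L$ and $b\in[q]^n$. Its revenue is $Dr_\ell\,\nu(v)q^{-n}$, where $\nu(v)$ is the fraction of edges incident to $v$. For a permutation $\pi$, define $b^\pi$ by $(b^\pi)_{\pi(k)}=b_k$. In the block of a test, the copy of $\rho\in\mathcal R_\ell$ belongs to the markets $(v,\ell,b^\pi)$, for every edge $(u,v,\pi)$ at $u$ and every $b\in\mathrm{cube}(\mathbf a_\rho,J)$. The construction takes polynomial time.

*The Yes case.* Let $\lambda$ be the promised labeling. Select $(v,\ell,b)$ exactly when $b_{\lambda(v)}\le m_\ell$. The lost revenue is $D\sum_\ell r_\ell(1-m_\ell/q)$.

Consider a test in which all edges at $u$ are satisfied and $\lambda(u)\notin J$. Every market $(v,\ell,b^\pi)$ that contains the copy of $\rho$ has

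$$(b^\pi)_{\lambda(v)}=b_{\lambda(u)}=a_\rho^{\lambda(u)}.$$

So the block costs at most $c(A(a^{\lambda(u)}))$. The remaining tests form a fraction of at most $\xi+1/q\le2/q$, and each costs at most $c(\mathcal R)$. Therefore

$$\frac{\mathrm{OPT}_w}{D}\le C+\frac{2c(\mathcal R)}q+\sum_\ell r_\ell\Big(1-p_\ell+\frac1q\Big)\le\Delta+\varepsilon.$$

*The No case.* Fix any selection, and let $f_{v,\ell}(b)$ indicate that $(v,\ell,b)$ is selected. For $u\in\mathcal U$, let $f_{u,\ell}(b)$ be the average of $f_{v,\ell}(b^\pi)$ over the edges at $u$. The degrees in $\mathcal U$ are equal, so the lost revenue is

$$D\cdot\mathbb E_u\sum_\ell r_\ell\,(1-\mathbb Ef_{u,\ell}).\tag{4}$$

Call $u$ *exceptional* if $\mathrm{Inf}_k^{\le\kappa}(f_{u,\ell})\ge\delta$ for some $k$ and $\ell$, and label it with such a $k$. By convexity, at least a $\delta/2$ fraction of its edges have $\mathrm{Inf}^{\le\kappa}_{\pi(k)}(f_{v,\ell})\ge\delta/2$. For each $v$, at most $2\kappa|\mathcal L|/\delta$ coordinates have influence at least $\delta/2$ in some $f_{v,\ell}$. Label $v$ with a uniformly random one of them, and label any remaining vertices arbitrarily. At an exceptional vertex, the expected fraction of satisfied edges is then at least $\delta^2/(4\kappa|\mathcal L|)$. By the choice of $\xi$, at most an $\eta$ fraction of $\mathcal U$ is exceptional.

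Fix a vertex $u$ that is not exceptional, and let $S=\{\ell:\mathbb Ef_{u,\ell}\ge\eta\}$. The sum in (4) is at least $(1-\eta)\sum_{\ell\notin S}r_\ell$. Now take a random test with this $u$. The copy of $\rho\in\mathcal R_\ell$ belongs to a selected market unless $f_{u,\ell}$ vanishes on $\mathrm{cube}(\mathbf a_\rho,J)$. By Lemma 6 and a union bound, with probability at least $1-\eta|\mathcal R|$ the chain must meet all of $\bigcup_{\ell\in S}\mathcal R_\ell$ in this block. So the expected block cost plus the sum in (4) is at least

$$(1-\eta|\mathcal R|)\Big(c\Big(\bigcup_{\ell\in S}\mathcal R_\ell\Big)+\sum_{\ell\notin S}r_\ell\Big)\ge(1-\eta|\mathcal R|)\,\Gamma.$$

Averaging over $u$ gives $\mathrm{OPT}_w/D\ge(1-\eta)(1-\eta|\mathcal R|)\Gamma\ge\Gamma-\varepsilon$. ∎

**Hardness results.** We apply Theorem 3 to the example of Section 2. The random chain is a power-of-two policy [15] with a random base, as in Teo and Bertsimas [16]. Define

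$$F(u)=\frac{u}{\ln2}\quad(0\le u\le\tfrac12),\qquad F(u)=\frac{\ln(2u)+1-u}{\ln2}\quad(\tfrac12\le u\le1).$$

**Lemma 7.** *The example has a random chain of expected cost at most $(1+o(1))\Lambda/Q$ that meets each request of $\mathcal R_\ell$ with probability $F(\ell/Q)$.*

*Proof.* Draw $\beta$ uniformly from $[0,1)$. Let $g_i$ be the largest number of the form $2^{\beta+k}$, with $k\in\mathbb Z$, that is at most $Qi$. Then $g_{i+1}$ is an integer multiple of $g_i$, and $\gamma=g_i/(Qi)$ has density $1/(\gamma\ln2)$ on $(\frac12,1]$. Next draw $\omega$ uniformly from $[0,g_N)$. Let $O_i$ consist of the slots $s$ for which $(s-1,s]$ contains a point of $\omega+g_i\mathbb Z$. These sets form a chain.

Given $\beta$, the shift $\omega$ is uniform modulo $g_i$. So an interval $W$ of slots intersects $O_i$ with probability $\min\{1,|W|/g_i\}$. For $|W|=\ell i$ and $u=\ell/Q$, the overall probability is

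$$\int_{1/2}^1\min\Big\{1,\frac u\gamma\Big\}\frac{d\gamma}{\gamma\ln2}=F(u).$$

Taking $|W|=1$ gives $\mathbb E|O_i|\le N\,\mathbb E[1/g_i]=N/(Qi\ln2)$. Summing over $i$ bounds the cost. ∎

**Theorem 4.** *For every constant $\alpha<\alpha^*=8\ln2/(8\ln2-e)$, it is NP-hard to approximate the serial problem with market selection and general holding costs within $\alpha$. This holds with unit ordering costs and a number of items that depends only on $\alpha$. The same bound therefore holds for the assembly problem with market selection.*

*Proof.* Let $u_0=e/8<\frac12$ and $\ell_0=\lceil u_0Q\rceil$. By (1), $\ell_0\Gamma/\Lambda\ge1-o(1)$. By Lemma 7 and $F(1)=1$, we may take

$$\frac{\ell_0\Delta}{\Lambda}=\frac{\ell_0}Q\Big(1+o(1)+\sum_{\ell=\ell_0}^{Q-1}\frac{Q\,(1-F(\ell/Q))}{\ell(\ell+1)}\Big).$$

Let $N\to\infty$ and then $Q\to\infty$. The right-hand side tends to

$$u_0\Big(1+\int_{u_0}^1\frac{1-F(u)}{u^2}\,du\Big)=1-u_0\int_{u_0}^1\frac{F(u)}{u^2}\,du.$$

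The function $(\ln(2u)+1-u)/u^2$ has antiderivative $-(\ln(2u)+2)/u-\ln u$. Hence

$$\int_{u_0}^1\frac{F(u)}{u^2}\,du=\frac{-\ln(2u_0)+(2-2\ln2)}{\ln2}=\frac{2-\ln(8u_0)}{\ln 2}=\frac1{\ln2}.$$

The limit is thus $1-e/(8\ln2)=1/\alpha^*$. We can therefore fix $Q$, $N$ and $\varepsilon$ with $(\Gamma-\varepsilon)/(\Delta+2\varepsilon)>\max\{\alpha,1\}$. Apply Theorem 3 and then Lemma 1, which increases the optimum by at most $N\le\varepsilon D$. ∎

## 4 Extension to Soft Capacities

The relaxation of [10] for soft-capacitated lot-sizing is (P) for one item, with ordering costs $K_s$ and the additional constraints $\sum_{j,t}d^j_tx^j_{st}\le U_sy_s$.

**Varying batch sizes.** Batches of very different sizes can play the role of the stages of a serial system.

**Theorem 5.** *Consider single item lot-sizing with market selection, general holding costs, and soft capacities with time-dependent $K_s$ and $U_s$. It is NP-hard to approximate within any constant $\alpha<\alpha^*$.*

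*Proof.* The proof of Theorem 4 establishes this hardness for window instances. We convert such an instance without changing its optimum. Let $B\ge2$ be an integer that is at least $\sum_jr_j$ and at least $\sum_j|\mathcal R_j|$.

Replace each slot by a run that starts with $N$ periods. The $i$th of them offers batches of *type* $i$, with cost $i$ and size $B^{2i}$. The run continues with one period $t_\rho$ for each request $\rho$ whose window ends in the slot. In these periods a batch has cost $B$ and size 1. For each $\rho=(i,W)\in\mathcal R_j$, market $j$ demands $B^{2i-1}$ units in $t_\rho$. The per unit holding cost for $t_\rho$ is $B$ from periods before the runs of $W$, and zero otherwise.

Given a chain, order in each slot $s\in O_1$ one batch of type $\max\{i:s\in O_i\}$. This costs the same as the chain. There are at most $B$ demands in total, so a batch of type $i$ has room for all demands that come from requests for items $1,\dots,i$. Every request met by the chain is thus served without holding cost.

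Conversely, a solution of cost at least $B$ costs at least $\mathrm{OPT}_w$. Consider a cheaper one. It orders at most $B-1$ batches, none of them in a period $t_\rho$. For a request $(i,W)$ of a selected market, less than one unit comes from before $W$. Batches of types below $i$ supply at most $(B-1)B^{2i-2}\le B^{2i-1}-1$ units. So a batch of type at least $i$ is ordered within $W$. Let $O_i$ be the set of slots with a batch of type at least $i$. This chain meets all selected requests and costs no more than the batches. ∎

**Constant batch size.** When $U_s=U$ for all $s$, a standard example shows that the gap is at least 2. Take one period with $K_1=1$, no holding cost, and one market with revenue 2 and demand $(1+\varepsilon)U$. The LP pays at most $1+\varepsilon$ and the optimum is 2. We show that market selection adds nothing to this gap. The algorithm uses a randomly shifted grid, as in [12], but adapts its density to the load of the selected markets.

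**Theorem 6.** *Single item lot-sizing with market selection and soft capacities of constant batch size has a deterministic polynomial-time algorithm whose cost is at most twice the LP value. The supremum of its integrality gaps is exactly 2.*

*Proof.* Let $(z,x,y)$ be an optimal LP solution and put $w_j=1-z_j$. Draw $\theta$ uniformly from $(\frac12,1]$ and select the markets with $w_j\ge\theta$. The expected lost revenue is at most $2\sum_jr_jz_j$.

*The plan.* For each selected $j$, tentatively ship $d^j_tx^j_{st}/w_j$ units from $s$ to $t$. Let $v_sU$ be the total shipped from $s$, and put $\mu_s=\max\{y_s/\theta,\,2v_s\}$. Lay out consecutive half-open segments of lengths $\mu_1,\dots,\mu_T$ on a line. Spread each shipment from $s$ uniformly over segment $s$. The total density is at most $U/2$.

Mark the points of $\omega+\mathbb Z$, where $\omega$ is uniform in $[0,1)$. Order one batch in period $s$ for each mark in segment $s$. Move each piece of a shipment for period $t$ to the next mark on its right, if that mark lies in segments $1,\dots,t$. Otherwise move it to the last mark in those segments. Such a mark exists because $\mu_1+\dots+\mu_t\ge w_j/\theta\ge1$. No piece moves farther than 1, so no mark receives more than $U$.

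*Holding cost.* Fix $\theta$ and a demand $(j,t)$ of a selected market. Its tentative cost is $G=\sum_sH^j_{st}x^j_{st}/w_j$. The pieces that move right cost at most $G$ in total. The others cost at most $H^j_{s^*t}$, where $s^*$ is the period of the last mark in segments $1,\dots,t$. For every $s\le t$,

$$\Pr[s^*\ge s]=\min\{1,\mu_s+\dots+\mu_t\}\ge\sum_{s'=s}^tx^j_{s't}/w_j.$$

Since $H^j_{st}$ is non-increasing in $s$, it follows that $\mathbb EH^j_{s^*t}\le G$. So the conditional expected cost is at most $2G$. Market $j$ is selected with probability $\max\{2w_j-1,0\}\le w_j$. The expected holding cost is therefore at most twice that of the LP.

*Ordering cost.* The expected number of batches in period $s$ is $\mathbb E\mu_s$. If $y_s=0$, then $\mu_s=0$. Otherwise put $\lambda_j=\sum_td^j_tx^j_{st}/(Uy_s)$. Then $\sum_j\lambda_j\le1$ and

$$\frac{\mu_s}{y_s}=\max\Big\{\frac1\theta,\ \sum_{j:\,w_j\ge\theta}\frac{2\lambda_j}{w_j}\Big\}.$$

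For $w\in[\frac12,1]$, let $\psi_w(\theta)$ equal $2/w$ if $\theta\le w$, and $1/\theta$ otherwise. Each $\psi_w$ is at least $\psi_{1/2}=1/\theta$. Give $\psi_{w_j}$ the weight $\lambda_j$ for each $j$ with $w_j>\frac12$, and give the remaining weight to $\psi_{1/2}$. This convex combination bounds both terms of the maximum. Moreover, since $\ln u\le u-1$,

$$\mathbb E\psi_w=2\Big(2-\frac1w+\ln\frac1w\Big)\le2.$$

Hence $\mathbb E\mu_s\le2y_s$.

*Derandomization.* If no market is selected, we order nothing. Otherwise, raising $\theta$ to the smallest selected $w_j$ keeps the selection, preserves the bound $2G$, and does not increase any $\mu_s$. So it suffices to try the empty selection and the values $\theta=w_j>\frac12$. For each of these, the batch counts change only when a mark crosses the end of a segment, which leaves $O(T)$ cases for $\omega$. In each case we find the best shipments by solving a transportation problem, and we return the cheapest solution. ∎
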